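# STABLE TANGENCIES AND THE HÖLDER THRESHOLD FOR NONCONVEX LEGENDRE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge 2$ and $0<\alpha<1$, and let $E$ be the Banach space of functions on $\mathbb R^n$ with $\alpha$-Hölder gradient. We show that the multivalued Legendre transform of a generic $f\in E$ has a graph with interior points if and only if $\alpha<(n-1)/(n+1)$. Below this exponent, every tangency with a hyperplane can be made stable by a small perturbation in $E$, and there are functions to which every nonvertical hyperplane is tangent. At and above it, no tangency is stable in $E$. As a consequence, a generic system of $k<n$ equality constraints from $E$ has linearly independent gradients throughout its feasible set if and only if $\alpha\ge (n-k)/(n-k+2)$.

**Introduction.** In Ekeland's duality theory for nonconvex problems [7], the Legendre transform $\mathscr Lf$ records all the tangent hyperplanes of $f$. It is multivalued, but for $f$ of class $C^\infty$ it has only countably many values at almost every slope. In particular, almost every hyperplane is transversal to the graph of $f$. The definition of $\mathscr Lf$ uses only one derivative, so one may ask how much smoothness is needed to keep its graph thin.

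This paper finds the threshold in the Hölder spaces $C^{1,\alpha}$, in $n\ge2$ variables. It is $\alpha=(n-1)/(n+1)$, which for surfaces in three-space is $1/3$. Above this exponent, the graph of $\mathscr Lf$ always has measure zero. At the exponent, it has empty interior for generic $f$, in the sense of Baire. Below it, the graph has interior points for an open dense set of functions, and it can be all of $\mathbb R^n\times\mathbb R$. Thus the genericity of transversality, which holds in $C^1$ and in $C^2$, fails in a range of the spaces between them.

Section 1 contains the notation and the easy case of large exponents. Stable tangencies are constructed in § 2. The critical exponent needs a separate argument, given in § 3. Section 4 deals with several constraints. Earlier work, and the origin of the methods, are discussed in § 5.

**1. Tangent hyperplanes.** Fix $n\ge2$ and $0<\alpha<1$, and put

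$$\alpha_n=\frac{n-1}{n+1},\qquad \kappa=1+(n+1)\alpha. \tag{1.1}$$

Note that $\kappa-n$ has the sign of $\alpha-\alpha_n$. For a $C^1$ function $f:\mathbb R^n\to\mathbb R$ and a set $K$, write

$$[f]_K=\sup_{x\ne y\in K}\frac{|f'(x)-f'(y)|}{|x-y|^\alpha},\qquad [f]=[f]_{\mathbb R^n}.$$

Let $E$ be the Banach space of those $f$ for which $\|f\|=|f(0)|+|f'(0)|+[f]$ is finite. Convergence in $E$ implies $C^1$ convergence on compact sets. A property is *generic* if it holds on a dense $G_\delta$.

Let $\mathscr A\subset E$ be the space of affine functions. We identify $x\mapsto px-z$ with $(p,z)\in\mathbb R^n\times\mathbb R$, and write $|U|$ for the Lebesgue measure of $U\subset\mathscr A$. The tangent to $f$ at $x$ is the affine function $J_xf(y)=f(x)+f'(x)(y-x)$. We set

$$T(f,K)=\{J_xf\mid x\in K\}.$$

The Legendre transform is defined by

$$\mathscr Lf(p)=\{px-f(x)\mid f'(x)=p\}, \tag{1.2}$$

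so that $\operatorname{graph}\mathscr Lf=T(f,\mathbb R^n)$.

DEFINITION 1.1. A point $x$ is a *singular zero* of $f$ if $J_xf=0$. We denote by $\mathscr S(K)$ the set of $f\in E$ with a singular zero in $K$, and put $\mathscr S=\mathscr S(\mathbb R^n)$. We call $\ell\in\mathscr A$ a *stable tangent* of $f$ if $f-\ell$ is an interior point of $\mathscr S$.

If $K$ is compact, $\mathscr S(K)$ is closed. The pairs $(f,\ell)$ such that $\ell$ is a stable tangent of $f$ form an open subset of $E\times\mathscr A$. In particular, a stable tangent is an interior point of $\operatorname{graph}\mathscr Lf$.

By a *cube* we mean a closed dyadic cube, and by a *dyadic number* an integer power of $2$. A cube $q$ has side $r_q$ and center $a_q$. Its concentric triple is $3q$, and $J_qf$ stands for $J_{a_q}f$. Put

$$\|u\|_q=r_q^{-1-\alpha}\sup_q|u|,\qquad P(q)=\{\ell\in\mathscr A\mid \|\ell\|_q\le1\}.$$

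In $P(q)$, slopes scale like $r_q^\alpha$ and values at $a_q$ like $r_q^{1+\alpha}$. Hence, for some $\gamma>0$ depending only on $n$,

$$|P(q)|=\gamma r_q^\kappa. \tag{1.3}$$

For $x\in q$, Taylor's formula gives $\|f-J_xf\|_q\le n[f]_q$. Therefore

$$\|J_xf-J_yf\|_q\le 2n[f]_q\qquad\text{for } x,y\in q. \tag{1.4}$$

If $c\subset q$ are cubes and $\ell\in\mathscr A$, then

$$\|\ell\|_q\le 2(r_c/r_q)^\alpha\|\ell\|_c,\qquad \|\ell\|_c\le (r_q/r_c)^{1+\alpha}\|\ell\|_q. \tag{1.5}$$

The second inequality is obvious. For the first, dilate $c$ about its center by the factor $2r_q/r_c$. The result contains $q$, and the supremum of $|\ell|$ grows at most by that factor.

PROPOSITION 1.2. *For every $f\in E$ and every cube $q$,*

$$|T(f,q)|\le\gamma(2n[f]_q)^{n+1}r_q^\kappa. \tag{1.6}$$

*If $\alpha>\alpha_n$, then $\operatorname{graph}\mathscr Lf$ has measure zero.*

*Proof.* The inequality follows from (1.3) and (1.4). Cutting a unit cube $Q$ into cubes of side $r$ gives $|T(f,Q)|=O(r^{\kappa-n})$, which tends to zero with $r$ if $\kappa>n$. □

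We now describe the perturbations to be used. Fix a $C^\infty$ function $\chi$ which equals $1$ near $[-\frac12,\frac12]^n$ and has compact support in $(-\frac32,\frac32)^n$. Put $\chi_q(x)=\chi((x-a_q)/r_q)$.

DEFINITION 1.3. For a cube $Q$ and $\varepsilon>0$, let $\mathscr G_\varepsilon(Q)$ be the set of sums

$$g=\sum_{q:\ 3q\subset Q}\chi_q\ell_q,\qquad \ell_q\in\varepsilon P(q). \tag{1.7}$$

The sum *uses* $q$ if $\ell_q\neq0$. It is *finite* if it uses finitely many cubes, in which case it is $C^\infty$.

LEMMA 1.4. *The series* (1.7) *converges uniformly, together with its first derivatives. Both $g$ and $g'$ vanish outside the interior of $Q$, and there is $C_0=C_0(n,\alpha,\chi)$ such that*

$$|g|\le C_0\varepsilon r_Q^{1+\alpha},\qquad |g'|\le C_0\varepsilon r_Q^\alpha,\qquad [g]\le C_0\varepsilon.$$

*Proof.* Let $g_r$ collect the terms with $r_q=r$. At most $3^n$ of their supports contain a given point, so $|D^ig_r|\le C\varepsilon r^{1+\alpha-i}$ for $i=0,1,2$. Consequently

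$$|g_r'(x)-g_r'(y)|\le 2C\varepsilon\min(r^\alpha,\ r^{\alpha-1}|x-y|).$$

Now sum over dyadic $r<r_Q$, using $0<\alpha<1$. □

These notions are invariant under rescaling. If $y\mapsto v+ry$ maps $[0,1]^n$ onto $Q$, replace $f$ by $r^{-1-\alpha}f(v+ry)$. This preserves Hölder seminorms, the norms attached to corresponding subcubes, and the form of the sums (1.7). It multiplies measures in $\mathscr A$ by $r^{-\kappa}$.

**2. Stable tangencies.** Throughout this section $\alpha<\alpha_n$, that is, $\kappa<n$. We want to perturb $f$ so that an approximate tangent over a cube is a better approximate tangent over some subcube. The difficulty is that $[f]$ may be much larger than the size of the permitted perturbation. We first spread out the tangents.

LEMMA 2.1. *For every $\varepsilon>0$ there is $\theta>0$ with the following property. Let $f\in E$, let $c$ be a cube, and let a dyadic number $\rho\le r_c/4$ and a number $\delta>0$ satisfy*

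$$\delta^{n+1}(r_c/\rho)^{n-\kappa}\ge1. \tag{2.1}$$

*Then some $g\in\mathscr G_\varepsilon(c)$, using only cubes of side at least $\rho$, satisfies*

$$\Big|\bigcup_{b\subset c,\ r_b=\rho}\big(J_b(f+g)+\delta P(b)\big)\Big|\ge\theta r_c^\kappa. \tag{2.2}$$

*Proof.* Rescale so that $c=[0,1]^n$. Constants in this proof depend only on $n$, $\alpha$ and $\varepsilon$. For each cube $q\subset[\frac14,\frac34]^n$ with $\rho\le r_q\le\frac14$, choose $\ell_q$ independently and uniformly in $\varepsilon P(q)$. Put $g=\sum\chi_q\ell_q$.

There are $\nu=(2\rho)^{-n}$ cubes $b$ of side $\rho$ in $[\frac14,\frac34]^n$. For each of them, the set $T_b=J_b(f+g)+\delta P(b)$ has measure $\omega=\gamma\delta^{n+1}\rho^\kappa$. By (2.1), $\nu\omega\ge2^{-n}\gamma$.

Suppose that the centers of $b$ and $b'$ are at distance $\Delta\ge2\rho$ in the maximum norm. Let $q\supset b$ be the cube with $\Delta/4<r_q\le\Delta/2$. It occurs in the sum defining $g$. Moreover $\chi_q=1$ near $a_b$ and $\chi_q=0$ near $a_{b'}$. If all the other random variables are fixed, then $T_{b'}$ is fixed, while $T_b$ is the translate of a fixed set by $\ell_q$. Fubini's theorem gives

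$$\mathbb E\,|T_b\cap T_{b'}|\le\frac{\omega^2}{|\varepsilon P(q)|}\le C\omega^2\Delta^{-\kappa}.$$

For given $b$, there are $O(j^{n-1})$ cubes $b'$ with $\Delta=j\rho$. Since $\kappa<n$, the sum of $\Delta^{-\kappa}$ over $b'\neq b$ is $O(\nu)$. At most $3^n$ cubes $b'$ have $\Delta<2\rho$. Thus the function $N=\sum_b1_{T_b}$ satisfies

$$\mathbb E\int N^2\le3^n\nu\omega+C'(\nu\omega)^2\le C''(\nu\omega)^2.$$

Fix an outcome with $\int N^2\le C''(\nu\omega)^2$. As $\int N=\nu\omega$, the Cauchy–Schwarz inequality gives $|\bigcup T_b|\ge1/C''$. □

Next we pass from a set of positive measure to a whole neighborhood of a prescribed tangent.

LEMMA 2.2. *For all $A,\varepsilon>0$ there are a dyadic number $\rho<1$ and a number $\delta>0$ with the following property. If $[f]\le A$ and $Q$ is a cube, then some $g\in\mathscr G_\varepsilon(Q)$, using only cubes of side at least $\rho r_Q$, satisfies*

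$$J_Qf+2\delta P(Q)\subset\bigcup_{b\subset Q,\ r_b=\rho r_Q}\big(J_b(f+g)+\delta P(b)\big). \tag{2.3}$$

*Proof.* We may assume $Q=[0,1]^n$ and $J_Qf=0$. Fix a dyadic $\eta<1$ with $4n(A+C_0\varepsilon)\eta^\alpha\le\varepsilon/8$. For a cube $q=v_q+[0,r_q]^n$, put $\hat q=v_q+[0,\eta r_q]^n$. By (1.4) and (1.5),

$$\|J_xu-J_{v_q}u\|_q\le\varepsilon/8\qquad\text{if } x\in\hat q\text{ and }[u]\le A+C_0\varepsilon. \tag{2.4}$$

Fix an integer $M$ with $(M-1)(n-\kappa)>(n+1)(1+\alpha)$. For a small dyadic number $t$, put

$$\delta=\varepsilon t^{1+\alpha}/4,\qquad \rho=t^M.$$

The positive constants $\mu_1,\mu_2,\mu_3$ below depend neither on $t$ nor on $f$, and the smallness conditions on $t$ do not depend on $f$.

*Step* 1. We find many cubes whose tangents can be brought close to $0$ simultaneously. Let $q_0=[\frac12,\frac34]^n$, so that $3q_0\subset Q$ and $v_{q_0}=a_Q$. For small $t$, there are at least $\mu_1t^{-n}$ cubes $q$ of side $t$ whose triples are disjoint and lie in $\hat q_0$. The corresponding sets

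$$J_{v_q}f+\tfrac{\varepsilon}{8}P(q)$$

have measure $\gamma(\varepsilon/8)^{n+1}t^\kappa$. By (2.4) and (1.5), they all lie in $\varepsilon P(q_0)$. Comparing measures, we find $\ell_*\in\varepsilon P(q_0)$ which belongs to $m\ge\mu_2t^{\kappa-n}$ of them, say those of $q_1,\dots,q_m$. The function $f_1=f-\chi_{q_0}\ell_*$ then satisfies

$$\|J_{v_{q_i}}f_1\|_{q_i}\le\varepsilon/8,\qquad 1\le i\le m. \tag{2.5}$$

*Step* 2. By the choice of $M$, for small $t$ we have

$$\rho\le\eta t/4,\qquad (\delta/2)^{n+1}(\eta t/\rho)^{n-\kappa}\ge1.$$

Lemma 2.1 gives $g_i\in\mathscr G_\varepsilon(\hat q_i)$, using only cubes of side at least $\rho$, such that

$$U_i=\bigcup_{b\subset\hat q_i,\ r_b=\rho}\big(J_b(f_1+g_i)+\tfrac\delta2P(b)\big)$$

has measure at least $\theta(\eta t)^\kappa$.

Since $f_1+g_i-f\in\mathscr G_\varepsilon(Q)$, inequality (2.4) applies to $f_1+g_i$. Also $J_{v_{q_i}}g_i=0$. By (2.4), (2.5) and (1.5), every $\ell\in U_i$ has $\|\ell\|_{q_i}\le\varepsilon/8+\varepsilon/8+\delta$. Together with (1.5) and the definition of $\delta$, this yields

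$$U_i\subset\tfrac\varepsilon2P(q_i),\qquad 2\delta P(Q)\subset\tfrac\varepsilon2P(q_i). \tag{2.6}$$

*Step* 3. Choose $\ell_i$ independently and uniformly in $\varepsilon P(q_i)$, for $1\le i\le m$. If $\ell\in2\delta P(Q)$, then $\ell-U_i\subset\varepsilon P(q_i)$ by (2.6). Hence

$$\operatorname{Prob}(\ell\in U_i+\ell_i)=\frac{|U_i|}{|\varepsilon P(q_i)|}\ge\mu_3.$$

Take a $\frac\delta2\rho^{1+\alpha}$-net of $2\delta P(Q)$ for the norm $\|\cdot\|_Q$, with at most $(1+8\rho^{-1-\alpha})^{n+1}$ points. The probability that $\bigcup_i(U_i+\ell_i)$ misses some point of the net is at most

$$(1+8t^{-M(1+\alpha)})^{n+1}\exp(-\mu_2\mu_3t^{\kappa-n}).$$

Fix $t$ so small that this is less than $1$, and choose the $\ell_i$ so that no point is missed. Put

$$g=-\chi_{q_0}\ell_*+\sum_{i=1}^m(\chi_{q_i}\ell_i+g_i).$$

No cube is used twice, so $g\in\mathscr G_\varepsilon(Q)$. On $\hat q_i$ we have $f+g=f_1+g_i+\ell_i$. Each point of the net therefore lies in some $J_b(f+g)+\frac\delta2P(b)$. Finally, $\frac\delta2\rho^{1+\alpha}P(Q)\subset\frac\delta2P(b)$ by (1.5), and (2.3) follows. □

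The factor $2$ in (2.3) leaves room to absorb a further perturbation at every scale.

PROPOSITION 2.3. *Let $f\in E$, let $Q$ be a cube with $J_Qf=0$, and let $\varepsilon>0$. There are $g\in\mathscr G_\varepsilon(Q)$ and $\sigma>0$ such that*

$$f+g-h\in\mathscr S(Q)\qquad\text{whenever }\|h\|\le\sigma. \tag{2.7}$$

*Proof.* Take $\rho$ and $\delta$ from Lemma 2.2, with $A=[f]+C_0\varepsilon$. Put $f_0=f$. Given $f_j$ with $f_j-f\in\mathscr G_\varepsilon(Q)$, we have $[f_j]\le A$. Apply the lemma to $f_j$ on each subcube of $Q$ of side $\rho^jr_Q$, and add all the resulting perturbations to obtain $f_{j+1}$.

The cubes used at this stage have sides in $[\rho^{j+1}r_Q,\rho^jr_Q)$. So no cube is ever used twice, and $f_{j+1}-f\in\mathscr G_\varepsilon(Q)$. By Lemma 1.4, $f_j-f$ converges uniformly, with its first derivatives, to some $g\in\mathscr G_\varepsilon(Q)$.

Choose $\sigma$ so that $\|h\|\le\sigma$ implies

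$$\|J_Qh\|_Q\le2\delta,\qquad 2n\rho^{-1-\alpha}[h]\le\delta.$$

For such an $h$, we construct nested cubes $b_j$ of side $\rho^jr_Q$ with

$$\|J_{b_j}(h-f_j)\|_{b_j}\le2\delta. \tag{2.8}$$

Start with $b_0=Q$. Given $b_j$, inclusion (2.3) provides $b_{j+1}\subset b_j$ such that

$$\|J_{b_j}h-J_{b_{j+1}}f_{j+1}\|_{b_{j+1}}\le\delta.$$

By (1.4) and (1.5),

$$\|J_{b_{j+1}}h-J_{b_j}h\|_{b_{j+1}}\le2n\rho^{-1-\alpha}[h]\le\delta.$$

Adding these inequalities gives (2.8) for $j+1$.

The cubes $b_j$ shrink to a point $x\in Q$. By (2.8) and (1.5), $\|J_{b_j}(h-f_j)\|_Q\le4\delta\rho^{j\alpha}$. In the limit, $J_x(h-f-g)=0$. □

We can now state the main result of this section.

THEOREM 2.4. *Assume $\alpha<\alpha_n$. Let $f\in E$ and $x_0\in\mathbb R^n$. There are arbitrarily small $g\in E$, supported in any prescribed neighborhood of $x_0$, such that $J_{x_0}f$ is a stable tangent of $f+g$. In particular:*

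(a) *the interior of $\mathscr S$ is dense in $\mathscr S$;*

(b) *for all $f$ in an open dense subset of $E$, the graph of $\mathscr Lf$ has interior points.*

*Proof.* Translations of $\mathbb R^n$ induce isomorphisms of $E$ which preserve $\mathscr S$. So we may assume that $x_0$ is the center of a cube $Q$ contained in the prescribed neighborhood. Apply Proposition 2.3 to $f-J_{x_0}f$. By Lemma 1.4, $\|g\|\to0$ as $\varepsilon\to0$.

Taking for $x_0$ a singular zero gives (a). The functions which have a stable tangent form an open set, and we have just shown it to be dense. This gives (b). □

We conclude with an example in which the Legendre transform is as large as it can be.

COROLLARY 2.5. *Assume $\alpha<\alpha_n$. There is $f\in E$ whose graph is tangent, at infinitely many points, to the graph of every $C^1$ function $h$ with $[h]\le1$. For all these $h$, including $h=0$,*

$$\mathscr L(f+h)(p)=\mathbb R\qquad\text{for every }p\in\mathbb R^n. \tag{2.9}$$

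*Proof.* Apply Proposition 2.3 to the zero function on $Q=[1,2]^n$, obtaining $g$ and $\sigma$. Put

$$f(x)=\frac2\sigma\sum_{j\ge0}4^{j(1+\alpha)}g(4^{-j}x).$$

The terms are supported in the disjoint sets $4^jQ$, so $[f]\le4[g]/\sigma$.

Let $[h]\le1$, and put $h_j(x)=\frac\sigma24^{-j(1+\alpha)}h(4^jx)$. Then $\|h_j\|\to\frac\sigma2[h]<\sigma$. For all large $j$, the function $g-h_j$ has a singular zero in $Q$, and so $f-h$ has one in $4^jQ$. Applying this to $\ell-h$, for arbitrary $\ell\in\mathscr A$, gives (2.9). □

In the language of [7, § 3], each of the problems $\operatorname{ext}_x\,(f(x)+h(x)-px)$ has the whole real line as its set of values.

**3. The critical exponent.** When $\alpha=\alpha_n$ we have $\kappa=n$, and subdivision no longer improves (1.6). We shall measure only those tangents which survive every admissible perturbation. Fix $\varepsilon>0$, and put

$$W(f,Q)=\bigcap\{T(f+g,Q)\mid g\in\mathscr G_\varepsilon(Q)\text{ finite}\}. \tag{3.1}$$

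This is a compact subset of $T(f,Q)$. It depends only on the restriction of $f$ to $Q$, and $W(f+\ell,Q)=W(f,Q)+\ell$ for $\ell\in\mathscr A$.

LEMMA 3.1. *Let the cube $Q$ be the union of finitely many cubes $c_i$ with disjoint interiors. Let either $g_0=0$, or $g_0=\chi_q\lambda$, where $q$ is one of the $c_i$, $3q\subset Q$ and $\lambda\in\varepsilon P(q)$. Then*

$$W(f,Q)\subset\bigcup_iW(f+g_0,c_i). \tag{3.2}$$

*Proof.* Suppose that $\ell$ is not in the union. For each $i$, choose a finite $g_i\in\mathscr G_\varepsilon(c_i)$ with $\ell\notin T(f+g_0+g_i,c_i)$. The sum $g=g_0+\sum g_i$ uses no cube twice, so it is a finite element of $\mathscr G_\varepsilon(Q)$. On $c_i$, the functions $g$ and $g_0+g_i$ agree together with their first derivatives. Hence $\ell\notin T(f+g,Q)$. □

PROPOSITION 3.2. *If $\alpha=\alpha_n$, then $|W(f,Q)|=0$ for every $f\in E$ and every cube $Q$.*

The idea is to consider a function for which this measure is nearly maximal. Most of its surviving tangents can then be tilted by $\varepsilon s^\alpha$ at the cost of moving the point of contact by $O(s)$. Repeating this about $1/s$ times changes the slope too much.

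*Proof.* Fix $A>0$ and put

$$\Theta=\sup\{r_c^{-n}|W(f,c)|\ :\ c\text{ a cube},\ f\in E,\ [f]_c<A\}.$$

By (1.6), $\Theta$ is finite. Since $A$ is arbitrary, it suffices to show that $\Theta=0$. Assume $\Theta>0$. Choose a dyadic $s\le1/8$, and then $m$ and $\beta$, so that

$$\varepsilon s^{\alpha-1}>4nA,\qquad m=\frac1{4s},\qquad 0<\beta<3^{-nm}\Theta s^n. \tag{3.3}$$

Let $Q=[0,1]^n$. As $\kappa=n$, rescaling provides $f$ with $[f]_Q<A$ such that $W=W(f,Q)$ has measure greater than $\Theta-\beta$.

In the rest of the proof, $q$ and $q'$ denote subcubes of $Q$ of side $s$, and $W_q=W(f,q)$. These $s^{-n}$ sets cover $W$ by Lemma 3.1, and each has measure at most $\Theta s^n$. Hence

$$\Theta s^n-\beta\le|W_q|\le\Theta s^n. \tag{3.4}$$

When $3q\subset Q$, put $\lambda_q(x)=\varepsilon s^\alpha e_1\cdot(x-a_q)$, where $e_1$ is the first basis vector. Then $\lambda_q\in\varepsilon P(q)$. We claim that

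$$\Big|(W_q+\lambda_q)\setminus\bigcup_{q'\subset3q}W_{q'}\Big|\le\beta. \tag{3.5}$$

Let $g_0=\chi_q\lambda_q$. Since $g_0$ has bounded second derivatives, $[g_0]_c\to0$ uniformly as $r_c\to0$. We can therefore cut the $3^n-1$ neighbors of $q$ into finitely many cubes $c$ with $[f+g_0]_c<A$. Leave the other cubes of side $s$ intact. Lemma 3.1 gives

$$W\subset(W_q+\lambda_q)\cup Y\cup Z,\qquad Y=\bigcup_cW(f+g_0,c),\qquad Z=\bigcup_{q'\not\subset3q}W_{q'}.$$

By the definition of $\Theta$, we have $|Y\cup Z|\le\Theta(1-s^n)$. So $D=W\setminus(Y\cup Z)$ is a subset of $W_q+\lambda_q$ of measure at least $\Theta s^n-\beta$. It is also contained in $\bigcup_{q'\subset3q}W_{q'}$, because it lies in $W$ and misses $Z$. Since $|W_q+\lambda_q|\le\Theta s^n$, the claim follows.

Now start from $q_0=[\frac12,\frac12+s]^n$ and $D_0=W_{q_0}$. Given $D_i\subset W_{q_i}$ with $i<m$, use (3.5) to choose $q_{i+1}\subset3q_i$ such that

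$$D_{i+1}=(D_i+\lambda_{q_i})\cap W_{q_{i+1}}$$

has measure at least $3^{-n}(|D_i|-\beta)$. The condition $3q_i\subset Q$ holds at every step, because $ms=1/4$. By (3.4) and induction,

$$|D_i|\ge3^{-ni}\Theta s^n-\beta.$$

Thus $D_m$ is nonempty, by (3.3). It contains an element $\ell+\sum_{i<m}\lambda_{q_i}$ with $\ell\in D_0$. Both this element and $\ell$ belong to $T(f,Q)$, and their slopes differ by

$$m\varepsilon s^\alpha=\varepsilon s^{\alpha-1}/4>nA.$$

But two values of $f'$ on $Q$ differ by at most $n^{\alpha/2}A$. This is a contradiction. □

THEOREM 3.3. *Assume $\alpha\ge\alpha_n$. For every $f\in E$ and every compact set $K$, there are $C^\infty$ functions $g$, arbitrarily small in $E$, such that $f+g$ has no singular zero in $K$. Consequently:*

(a) *$E\setminus\mathscr S$ is a dense $G_\delta$, and no function has a stable tangent;*

(b) *for generic $f\in E$, the graph of $\mathscr Lf$ has empty interior.*

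*Proof.* First let $K$ be a unit cube. The set $W(f,K)$ has measure zero, by Proposition 1.2 or 3.2. Choose $\ell\notin W(f,K)$ with $\|\ell\|\le\varepsilon$. There is a finite $g_1\in\mathscr G_\varepsilon(K)$ with $\ell\notin T(f+g_1,K)$. Then $g=g_1-\ell$ removes all singular zeros in $K$, and $\|g\|\le(3C_0+1)\varepsilon$. Here $\varepsilon$ was arbitrary.

A general $K$ is covered by finitely many unit cubes $Q$. These can be treated in succession, because each $\mathscr S(Q)$ is closed. Baire's theorem now gives (a). For (b), intersect the sets $\ell+(E\setminus\mathscr S)$ as $\ell$ runs through a countable dense subset of $\mathscr A$. □

By (a), a function with the property of Corollary 2.5 exists if and only if $\alpha<\alpha_n$.

**4. Applications to constrained problems.** A problem with constraints $F_1(x)=\dots=F_k(x)=0$ is given a Lagrangian submanifold in [7, Lemma 3.1], on the assumption that the gradients $F_j'(x)$ are linearly independent at every feasible point. We now determine when this assumption is generic. A zero $x$ of $F=(F_1,\dots,F_k)\in E^k$ will be called *singular* if $\operatorname{rank}F'(x)<k$.

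THEOREM 4.1. *Let $1\le k<n$ and $d=n-k$.*

(a) *If $\alpha\ge d/(d+2)$, the maps without singular zeros form a dense $G_\delta$ in $E^k$.*

(b) *If $\alpha<d/(d+2)$, there is a nonempty open subset of $E^k$ in which every map has a singular zero.*

*Proof.* Note that $d/(d+2)=\alpha_{d+1}$. The case $k=1$ is contained in Theorems 2.4 and 3.3, so let $k\ge2$.

Write $x=(\xi,y)\in\mathbb R^{d+1}\times\mathbb R^{k-1}$ and $F=(F_1,G)$. Near a zero of $G$ at which $\partial G/\partial y$ is invertible, the set $G=0$ is a graph $y=\varphi(\xi)$. The map $\varphi$ is $C^{1,\alpha}$, since $\varphi'=-(\partial G/\partial y)^{-1}\partial G/\partial\xi$. The singular zeros of $F$ in this neighborhood correspond exactly to those of

$$u(\xi)=F_1(\xi,\varphi(\xi)). \tag{4.1}$$

We begin with (b). Apply Proposition 2.3 in dimension $d+1$ to the zero function on a unit cube $Q$, obtaining $g$ and $\sigma$. Consider

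$$F(\xi,y)=(g(\xi)+H_1(\xi,y),\ y+H_2(\xi,y)),$$

where $H=(H_1,H_2)$ is small in $E\times E^{k-1}$. By the contraction principle and the formula for $\varphi'$, the equation $y+H_2(\xi,y)=0$ has a solution $y=\varphi(\xi)$ on $3Q$ with $C^{1,\alpha}$ norm $O(\|H\|)$. The same bound then holds for $h(\xi)=H_1(\xi,\varphi(\xi))$. So $\|\chi_Qh\|\le\sigma$ when $H$ is small. By (2.7), $u=g+h$ has a singular zero in $Q$, and (b) follows.

For (a), fix a unit cube $K\subset\mathbb R^n$. The maps with a singular zero in a given compact set form a closed set. By Baire's theorem, it suffices to remove the singular zeros in $K$ of a given $F$ by an arbitrarily small perturbation.

We first remove the zeros of rank at most $k-2$. The $k\times n$ matrices of such rank form a set $\Sigma$. It is parametrized by the pairs consisting of a $(k-2)$-dimensional subspace of $\mathbb R^k$ and a linear map from $\mathbb R^n$ into that subspace. These pairs form a vector bundle over a compact manifold, of total dimension

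$$(k-2)(n+2)=kn-2(d+2).$$

Hence the $\tau$-neighborhood of a bounded part of $\Sigma$ has measure $O(\tau^{2(d+2)})$.

Suppose that $|B|\le1$, and that $F(x)-Bx-v$ has a zero of rank at most $k-2$ in a cube $q\subset K$ of side $r$. Then $F'(a_q)-B$ lies within $O(r^\alpha)$ of a fixed bounded part of $\Sigma$, and $v$ lies within $O(r)$ of $F(a_q)-Ba_q$. Summing over the $r^{-n}$ cubes $q$, we see that the set of all such $(B,v)$ has measure

$$O(r^{2\alpha(d+2)+k-n})=O(r^d).$$

It is therefore null. After an arbitrarily small affine perturbation, all zeros of $F$ in $K$ have rank at least $k-1$.

Near each of these zeros, reorder the components and the coordinates so that (4.1) applies. The implicit function theorem gives a product of closed balls $X\times Y$, centered at the zero, on which this reduction is valid for all maps sufficiently close to $F$. Let $X'$ be a smaller closed ball concentric with $X$. The interiors of finitely many sets $X'\times Y$ cover the zeros in $K$ of $F$, and of all maps sufficiently close to it.

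Consider one of these sets. Multiply $u$ by a smooth cutoff, equal to $1$ near $X'$ and supported in the interior of $X$, and apply Theorem 3.3 in dimension $d+1$. We obtain an arbitrarily small $g(\xi)$ such that $u+g$ has no singular zero in $X'$. Adding $g(\xi)$ to $F_1$ leaves $\varphi$ unchanged and removes the singular zeros in $X'\times Y$. Treat the sets in turn, taking each perturbation small enough to preserve what has already been obtained. This proves (a). □

**5. Comments.** Formula (1.2) and its interpretation by tangent hyperplanes are taken from Ekeland [7, § 2]. The countability of $\mathscr Lf(p)$ for almost every $p$ is proved there for smooth $f$ (Proposition 1.2 and the remarks after Proposition 2.6). The same section describes the Legendre transform of a generic smooth function by smooth branches and cusps, up to codimension two. Theorem 2.4 shows that no description by countably many hypersurfaces can hold generically when $\alpha<\alpha_n$.

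The classical obstruction at low smoothness is Whitney's example [13], in which $\mathscr Lf(0)$ contains an interval. Bates [2] proved that $C^{d,1}$ regularity suffices for Sard's theorem for maps $\mathbb R^n\to\mathbb R^{n-d}$. These results concern perturbation by constants. Whitney's example asserts nothing about the other slopes, or about stability, whereas (2.9) holds for every slope and on an open set of functions.

The transversality theorem is due to Thom [12]. Its usual parametric form [1] requires class $C^r$ with $r>d$. Bernard and Mandorino [5], following a suggestion of Gromov, develop an approach which uses only the easy case of Sard's theorem. Proposition 1.2 and the count of matrices in § 4 are elementary estimates in that spirit, and no novelty of method is claimed for them. In the spaces $C^r$ with $r$ a positive integer, the density of transversality also follows by smooth approximation. That argument is unavailable in $E$, where smooth functions are not dense. I know of no earlier determination of the Hölder exponents for which density holds.

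The methods of § 2 come from dynamical systems. Newhouse [11] showed that homoclinic tangencies can be perturbed into persistent tangencies. The passage from a covering property to a stable intersection, used in Proposition 2.3, is the mechanism of the blenders of Bonatti and Díaz [6]. It was applied in spaces of jets by Berger [3] and by Berger, Crovisier and Pujals [4]. Lemma 2.1 is an energy estimate of the kind used by Kaufman [8] for projections. The plan of following an $L^2$ estimate by a random choice which secures a covering, as in Lemma 2.2, is that of Moreira and Yoccoz [10] for regular Cantor sets. In the opposite direction, Moreira [9] proved that such sets have no $C^1$-stable intersections. The dynamical results concern Cantor sets, or Cantor families of smooth leaves, while here the tangency is between one graph and one hyperplane. I know of no precedent for the extremal argument of § 3, which settles the case $\kappa=n$.

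Two questions are not answered here. At $\alpha=\alpha_n$, Theorem 3.3 excludes stable tangents and describes the generic function, but it does not decide whether some exceptional $f$ has a Legendre transform whose graph has positive measure, or even interior points. For $k\ge2$, Theorem 4.1(b) produces an open set of maps with singular zeros, but it does not show that every singular zero can be made stable, as Theorem 2.4 does for $k=1$.

## REFERENCES

[1] R. ABRAHAM AND J. ROBBIN, *Transversal Mappings and Flows*, Benjamin, New York, 1967.

[2] S. M. BATES, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279–283.

[3] P. BERGER, *Generic family with robustly infinitely many sinks*, Invent. Math., 205 (2016), pp. 121–172.

[4] P. BERGER, S. CROVISIER AND E. PUJALS, *Iterated functions systems, blenders and parablenders*, arXiv:1603.01241, 2016.

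[5] P. BERNARD AND V. MANDORINO, *Some remarks on Thom's transversality theorem*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 14 (2015), pp. 361–386.

[6] C. BONATTI AND L. J. DÍAZ, *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math., 143 (1996), pp. 357–396.

[7] I. EKELAND, *Legendre duality in nonconvex optimization and calculus of variations*, SIAM J. Control Optim., 15 (1977), pp. 905–934.

[8] R. KAUFMAN, *On Hausdorff dimension of projections*, Mathematika, 15 (1968), pp. 153–155.

[9] C. G. MOREIRA, *There are no $C^1$-stable intersections of regular Cantor sets*, Acta Math., 206 (2011), pp. 311–323.

[10] C. G. MOREIRA AND J.-C. YOCCOZ, *Stable intersections of regular Cantor sets with large Hausdorff dimensions*, Ann. of Math., 154 (2001), pp. 45–96.

[11] S. E. NEWHOUSE, *The abundance of wild hyperbolic sets and nonsmooth stable sets for diffeomorphisms*, Publ. Math. Inst. Hautes Études Sci., 50 (1979), pp. 101–151.

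[12] R. THOM, *Quelques propriétés globales des variétés différentiables*, Comment. Math. Helv., 28 (1954), pp. 17–86.

[13] H. WHITNEY, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
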